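# Nearly sharp bounds on the weak fluctuations of methods for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence in a Hilbert space converges weakly exactly when each continuous linear functional makes finitely many jumps of each size $\varepsilon>0$ along it. We determine, up to a logarithmic factor, how small this number can be made by a deterministic method for continuous monotone variational inequalities. We work in infinite dimension, with functionals of norm one, a known Slater point and a solution in the unit ball. Every convergent method makes at least of the order of $\varepsilon^{-1}$ jumps on some problem. The lower bound rises to $\varepsilon^{-2}$ for a class of quasi-Fejér methods containing the explicit algorithm of Bello Cruz and Iusem, and for methods converging to the solution nearest to a given point. We then construct a strongly convergent method making $O(\varepsilon^{-1}\log^3(2/\varepsilon))$ jumps for all functionals at once. It uses the same information as the explicit algorithm, but its iterations are not given by closed formulae.

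**Keywords:** Fluctuations, Lower bounds, Monotone variational inequalities, Nested convex body chasing, Weak convergence.

**Mathematics Subject Classification (2020):** 47J20, 65K15, 90C60.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and $T:\mathcal H\to\mathcal H$ a continuous monotone operator. Let $C=\{x:g(x)\le0\}$, where $g:\mathcal H\to\mathbb R$ is convex and continuous, and suppose that a point $w$ with $g(w)<0$ is known. Problem VIP$(T,C)$ asks for $x^*\in C$ with
$$\langle T(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.$$
Its solution set is written $S(T,C)$.

Bello Cruz and Iusem [4] solve this problem without projecting onto $C$. Their Algorithm A uses stepsizes $\beta_k>0$ with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. From an auxiliary point $\tilde y^k$ it moves to
$$\tilde y^k-\lambda_kT(\tilde y^k),\qquad \lambda_k=\beta_k/\max\{1,\|T(\tilde y^k)\|\},$$
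and obtains $\tilde y^{k+1}$ by finitely many projections onto halfspaces containing $C$. The output $x^{k+1}$ is the average of $\tilde y^0,\dots,\tilde y^k$ with weights $\lambda_0,\dots,\lambda_k$. They prove that $\{x^k\}$ converges weakly to a solution, provided that one exists and that $T$ and $\partial g$ are bounded on bounded sets.

Thus every measurement $\langle x^k,e\rangle$ eventually settles. We ask how far this conclusion can be strengthened, for this algorithm or any other. No deterministic method has a uniform rate of convergence for these measurements (see Section 3). What can be bounded is the number of times that they change appreciably.

**Definition 1.** A *system of $m$ jumps* is a list of indices $i_1<j_1\le i_2<j_2\le\dots\le i_m<j_m$. The *number of weak $\varepsilon$-fluctuations* of $\{x^k\}$, denoted by $N_\varepsilon$, is the supremum of those $m$ for which some unit vector $e$ and some system of $m$ jumps satisfy
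$$|\langle x^{j_r}-x^{i_r},e\rangle|\ge\varepsilon\qquad(1\le r\le m).$$

The vector $e$ is not known to the method, and may depend on the whole run.

### 1.1 Earlier work

Fluctuation bounds are a standard substitute for rates of convergence; see [1] and [11]. For ergodic averages of a linear contraction in Hilbert space, the inequality of Jones, Ostrovskii and Rosenblatt [10] gives $O(\varepsilon^{-2})$ fluctuations in norm.

For variational inequalities, the usual improvement on weak convergence is strong convergence to the solution nearest to the starting point. This is done in [3] and, without projections onto $C$, in [7]. The simplest scheme of this kind projects the origin onto decreasing outer approximations of $S(T,C)$. It also makes $O(\varepsilon^{-2})$ fluctuations, by Lemma 1(iii) below. We know of no published dimension-free bound on $N_\varepsilon$ with an exponent below $2$.

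Choosing points online in decreasing convex sets is called *nested convex body chasing*. Bubeck, Klartag, Lee, Li and Sellke [6] show that the Steiner points of $m$ nested bodies in the unit ball of $\mathbb R^d$ travel a distance $O(\sqrt{d\log m})$. They give another rule which travels $O(\sqrt{d\log d})$. The factor $\sqrt d$ is unavoidable, so these bounds on length do not survive in infinite dimension.

### 1.2 The new results

Suppose that $\mathcal H$ is infinite dimensional, that some solution has norm at most one, and that $0<\varepsilon\le1$. All methods are deterministic and know $T$ only through its values. We prove the following worst-case bounds.

- Every convergent method has $N_\varepsilon\ge\lfloor(3\varepsilon)^{-1}\rfloor$ (Theorem 1).
- Methods of *Fejér type* or of *selection type* (Definition 3) have $N_\varepsilon\ge\lfloor(60\varepsilon)^{-2}\rfloor$ (Theorem 2). The first class contains Algorithm A, started at the origin, with any admissible stepsizes. The second contains every method converging to the solution nearest to a given point.
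- A new strongly convergent method has $N_\varepsilon=O(\varepsilon^{-1}\log^3(2/\varepsilon))$ (Theorem 4).

The optimal exponent is therefore $1$, and neither of the two classes attains it. The lower bounds hold already for smooth convex minimization over a ball.

The upper bound rests on a result about convex sets (Theorem 3). One can choose points online in $m$ nested closed convex sets meeting the unit ball so that the total movement along *every* direction is $O(\log^3(2m))$, whatever the dimension. Our rule projects a Gaussian vector onto the current set and takes the expectation. Noise in a direction limits later movement in that direction, so the rule adds noise where it has already moved much.

Two ingredients are adapted from earlier work. Lemma 2 is a Gaussian variant of the analysis of the Steiner point in [6]. Lemma 3 is a weighted form of the online principal component analysis of Boutsidis, Garber, Karnin and Liberty [5]. The new step is to couple them, letting a cascade of such analyses drive the covariance.

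Section 2 contains these tools, and Section 3 the lower bounds. The new method is stated in Section 4 and analyzed in Section 5.

## 2 Preliminary results

We write $P_K$ for the orthogonal projection onto $K$, and $a\otimes a$ for the operator $x\mapsto\langle a,x\rangle a$.

**Lemma 1.** *Let $K'\subseteq K$ be nonempty, closed and convex, and let $h\in\mathcal H$.*

*i) $P_K$ is nonexpansive, and $\langle h-P_Kh,z-P_Kh\rangle\le0$ for all $z\in K$.*

*ii) $\operatorname{dist}(\cdot,K)^2$ is convex and differentiable, with gradient $2(I-P_K)$.*

*iii) $\|P_{K'}h-P_Kh\|^2\le\operatorname{dist}(h,K')^2-\operatorname{dist}(h,K)^2$.*

*iv) If closed convex sets $K_k$ decrease to $K_\infty\ne\emptyset$, then $P_{K_k}h\to P_{K_\infty}h$ strongly.*

*Proof.* For (i) and (ii) see [2]. Item (iii) follows from (i) with $z=P_{K'}h$. By (iii), the sequence in (iv) is Cauchy. Its limit lies in $K_\infty$, at distance at most $\operatorname{dist}(h,K_\infty)$ from $h$. □

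Let $K$ be nonempty, closed and convex, and let $\Gamma$ be a self-adjoint positive semidefinite operator of finite rank. With $G$ a centered Gaussian vector of covariance $\Gamma$, define
$$X(K,\Gamma)=\mathbb E\,P_K(G),\qquad \tau(K,\Gamma)=\mathbb E\operatorname{dist}(G,K)^2+\operatorname{tr}\Gamma. \tag{1}$$
By convexity, $X(K,\Gamma)\in K$. Call $(K,\Gamma)$ *admissible* if $\operatorname{dist}(0,K)\le1$ and $\operatorname{tr}\Gamma\le1$. Since $\mathbb E\|G-z\|^2=\operatorname{tr}\Gamma+\|z\|^2$, admissible pairs satisfy $0\le\tau(K,\Gamma)\le3$.

**Lemma 2.** *Let $(K,\Gamma)$ and $(K',\Gamma')$ be admissible, with $K'\subseteq K$ and $\Gamma\preceq\Gamma'$. Put $d=X(K',\Gamma')-X(K,\Gamma)$, and take any $\mu\ge\tau(K',\Gamma')-\tau(K,\Gamma)$. Then:*

*i) $\tau(K',\Gamma')-\tau(K,\Gamma)\ge\operatorname{tr}(\Gamma'-\Gamma)\ge0$;*

*ii) $\|d\|^2\le2\mu$;*

*iii) if $n\ge1$ and $\mu\ge4^{-n}$, then $\|\Gamma^{1/2}d\|\le4\sqrt n\,\mu$.*

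*Proof.* Let $G$ and $G''$ be independent centered Gaussian vectors with covariances $\Gamma$ and $\Gamma'-\Gamma$. Put $G'=G+G''$ and
$$D(h)=\mathbb E\operatorname{dist}(h+G'',K')^2-\operatorname{dist}(h,K)^2.$$

i) Jensen's inequality and $K'\subseteq K$ give $D\ge0$. The claim follows from
$$\tau(K',\Gamma')-\tau(K,\Gamma)=\mathbb E D(G)+\operatorname{tr}(\Gamma'-\Gamma). \tag{2}$$

ii) By Lemma 1(i), $\|\mathbb E(P_KG'-P_KG)\|^2\le\operatorname{tr}(\Gamma'-\Gamma)$. By Lemma 1(iii) and Jensen's inequality,
$$\|\mathbb E(P_{K'}G'-P_KG')\|^2\le\mathbb E\operatorname{dist}(G',K')^2-\mathbb E\operatorname{dist}(G',K)^2\le\mathbb ED(G).$$
These two vectors add up to $d$, so (2) gives the result.

iii) By Lemma 1(ii), $\nabla D(h)=2(P_Kh-\mathbb EP_{K'}(h+G''))$. This map is Lipschitz continuous, and $\mathbb E\nabla D(G)=-2d$. We may assume $\Gamma\ne0$. Write $G=\Gamma^{1/2}\xi$, with $\xi$ standard Gaussian in the range of $\Gamma$. For a unit vector $v$ in that range, put $Z=\langle\xi,v\rangle$. Gaussian integration by parts and $D\ge0$ give, for all $a>0$,
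$$-2\langle\Gamma^{1/2}d,v\rangle=\mathbb E[D(G)Z]\le a\mu+\mathbb E[D(G)(Z-a)_+]. \tag{3}$$

Since $K'$ meets the unit ball, $D(h)\le2\|h\|^2+3$. Also $\mathbb E\|G\|^4\le3(\operatorname{tr}\Gamma)^2\le3$, so $(\mathbb ED(G)^2)^{1/2}\le7$. Moreover,
$$\mathbb E(Z-a)_+^2=\frac1{\sqrt{2\pi}}\int_0^\infty t^2e^{-(t+a)^2/2}\,dt\le\frac12e^{-a^2/2}.$$
By the Cauchy–Schwarz inequality, the last term of (3) is at most $5e^{-a^2/4}$. Take $a=3\sqrt n$, so that $e^{-a^2/4}\le4^{-n}\le\mu$. Then (3) is at most $8\sqrt n\,\mu$, and it remains to maximize over $v$. □

The second tool detects the directions in which a stream of vectors is large.

A *filter* with parameters $\ell,\Delta>0$ stores a finite dimensional subspace $E$ and a positive semidefinite operator $M$ of finite rank. Initially $E=\{0\}$ and $M=0$. On an input $a$, it produces the *output* $P_Ea$ and the *residual* $r=a-P_Ea$. Afterwards, if $a\neq0$, it forms
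$$\widetilde M=M+\frac{r\otimes r}{\nu},\qquad\nu=\frac{\|a\|}{\ell}+\|a\|^2.$$
It adds to $E$ the eigenspaces of $\widetilde M$ with eigenvalues larger than $\Delta$. The new $M$ is obtained from $\widetilde M$ by replacing these eigenvalues by zero.

By induction, $E$ and the range of $M$ are orthogonal to each other, and both lie in the span of the past inputs.

**Lemma 3.** *Suppose that a filter has received finitely many inputs $a_i$, with $\sum\|a_i\|\le\ell$ and $\sum\|a_i\|^2\le6$. Then $\dim E\le\ell^2/\Delta$, and its residuals satisfy*
$$\sum_i|\langle r_i,e\rangle|\le\sqrt{7(\Delta+1)}\qquad\text{for every unit vector }e.$$

*Proof.* Discard the zero inputs. We have $\|r_i\|^2/\nu_i\le\min\{1,\ell\|a_i\|\}$. Since $\|M\|\le\Delta$ at all times, every removed eigenvalue lies in $(\Delta,\Delta+1]$. Hence
$$A:=\sum_i\frac{r_i\otimes r_i}{\nu_i}=M+\sum_u\lambda_u\,u\otimes u,$$
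where $u$ runs over an orthonormal basis of $E$ and $\Delta<\lambda_u\le\Delta+1$. Taking traces gives $\Delta\dim E\le\ell^2$.

Because $M$ vanishes on $E$, we also have $\|A\|\le\Delta+1$. Therefore
$$\Big(\sum_i|\langle r_i,e\rangle|\Big)^2\le\Big(\sum_i\nu_i\Big)\langle Ae,e\rangle\le7(\Delta+1).\qquad\square$$

## 3 Lower bounds

In this section $g(x)=\|x\|^2-1$ and $w=0$, so $C$ is the unit ball.

**Definition 2.** VIP$(T,C)$ is a *test problem* if:

- $T=\nabla f$ for a convex function $f$, $T$ is nonexpansive, and $\|T(x)\|\le1$ for all $x$;
- $\operatorname{argmin}_{\mathcal H}f$ is a nonempty subset of $C\cap V$, for some finite dimensional subspace $V$ with $T(V)\subseteq V$.

For a test problem, $S(T,C)=\operatorname{argmin}_{\mathcal H} f$.

A *method* computes an output $x^k$ and a query point $q^k$ as arbitrary functions of $T(q^0),\dots,T(q^{k-1})$. It has full knowledge of $C$. Methods with several evaluations per iteration are included by repeating outputs, which does not change $N_\varepsilon$.

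**Definition 3.** A method is *convergent* if $\{x^k\}$ converges weakly to a solution on every test problem. A convergent method is:

i) of *Fejér type* if it also computes points $y^k$ from the same data, and there is a summable sequence $\rho_k\ge0$, independent of the problem, with the following property. On every test problem, $\{y^k\}$ converges strongly to the weak limit of $\{x^k\}$, and
$$\|y^{k+1}-z\|^2\le\|y^k-z\|^2+\rho_k\qquad\forall z\in S(T,C),\ k\ge0; \tag{4}$$

ii) of *selection type* if its weak limit on every test problem is $\sigma(S(T,C))$. Here $\sigma$ is a fixed map on nonempty finite dimensional compact convex sets, with $\sigma(Q)\in Q$ and $\sigma(Q+v)\to\sigma(Q)$ as $v\to0$.

The choice $y^k=x^k$ is allowed in (i). Examples of $\sigma$ are the projection of a given point, the centroid and the Steiner point.

**Proposition 1.** *Algorithm A of [4], started at the origin, is of Fejér type.*

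*Proof.* Take $q^k=y^k=\tilde y^k$. If the algorithm stops, it does so at a solution [4, Proposition 5], and we continue all sequences with that point. Otherwise $\lambda_k=\beta_k$ for all $k$. Projections onto halfspaces containing $C$ do not increase the distance to $z\in S(T,C)$, so
$$\|y^{k+1}-z\|^2\le\|y^k-z\|^2-2\beta_k\big(f(y^k)-f(z)\big)+\beta_k^2.$$
This gives (4) with $\rho_k=\beta_k^2$. It also shows that $\{y^k\}$ is bounded and $\liminf f(y^k)=\min f$.

All iterates lie in $V$, so some subsequence converges strongly to a solution. By (4) the whole sequence does. Since $\sum\beta_k=\infty$, the averages $x^k$ have the same limit. □

We next construct a resisting oracle, in the sense of Nemirovski and Yudin [12]. Its purpose is to let an adversary wait until the method has nearly converged, and only then shrink the solution set.

Fix orthonormal vectors $e_0,e_1,\dots,e_N$, write $x_i=\langle x,e_i\rangle$, and put
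$$\delta=\frac1{2\sqrt N},\qquad Q_0=\Big\{\sum_{i=1}^Nt_ie_i:\ |t_i|\le\delta\Big\}. \tag{5}$$
After seeing $x^k$, $y^k$ and $q^k$, the adversary chooses a nonempty closed convex set $Q_{k+1}\subseteq Q_k$, and then answers the query $q^k$.

**Proposition 2.** *For every $\eta\in(0,1/2)$ there is a rule for answering queries with the following property. However the sets $Q_k$ are chosen, all the answers agree with one test problem, whose solution set is $\bigcap_kQ_k+se_0$ for some $|s|\le\eta$.*

*Proof.* For a convex continuous function $F$, let $\operatorname{prox}_F(q)$ be the minimizer of $F+\frac12\|\cdot-q\|^2$. We construct increasing convex $1$-Lipschitz functions $F_k$, numbers $a_k$, $s_k$, $c_k$, and points $b^k=\operatorname{prox}_{F_{k+1}}(q^k)$. With $D_k=Q_k+s_ke_0$, they will satisfy $c_k>0$ and
$$F_k=a_k\text{ on }D_k,\qquad F_k\ge a_k+c_k\operatorname{dist}(\cdot,D_k),\qquad F_k(b^i)=F_{i+1}(b^i)>a_k\quad(i<k). \tag{6}$$

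Start with $F_0=\operatorname{dist}(\cdot,Q_0)$, $a_0=s_0=0$ and $c_0=1$. Given $q^k$ and $Q_{k+1}$, make the following choices in turn, by a rule fixed in advance.

1. Take $a_{k+1}$ with $0<a_{k+1}-a_k\le2^{-k-1}\eta c_k$ and $a_{k+1}<F_k(b^i)$ for $i<k$.
2. Take $s_{k+1}\ne\langle q^k,e_0\rangle$ with $|s_{k+1}-s_k|<a_{k+1}-a_k$. Then $q^k\notin D_{k+1}$.
3. Take $c_{k+1}\in(0,c_k]$ with $c_{k+1}<\operatorname{dist}(q^k,D_{k+1})$ and $a_{k+1}+c_{k+1}\operatorname{dist}(b^i,D_{k+1})\le F_k(b^i)$ for $i<k$.

Define
$$F_{k+1}=\max\{F_k,\ a_{k+1}+c_{k+1}\operatorname{dist}(\cdot,D_{k+1})\},$$
and answer the query with $q^k-b^k$.

By choice 2, $F_k<a_{k+1}$ on $D_{k+1}$. Thus $F_{k+1}$ equals the second term of the maximum near $D_{k+1}$, and its subgradients on $D_{k+1}$ have norm at most $c_{k+1}$. Since $q^k-b^k\in\partial F_{k+1}(b^k)$, choice 3 forces $b^k\notin D_{k+1}$. Hence $F_{k+1}(b^k)>a_{k+1}$. The other parts of (6) for $k+1$ follow directly from the choices.

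The limits $a=\lim a_k$ and $s=\lim s_k$ exist, with $a-a_k\le2^{-k}\eta c_k$ and $|s|\le\eta$. Let $F=\sup_kF_k$ and $D=\bigcap_kQ_k+se_0$. The set $D$ is nonempty and contained in $C$. On $D$ we have $F_k\le a_k+|s-s_k|$, so $F$ is finite, convex and $1$-Lipschitz, and it attains its minimum $a$ at all points of $D$. Conversely, $F(z)=a$ implies $\operatorname{dist}(z,D_k)\le2^{-k}\eta$ for all $k$ by (6), and hence $z\in D$.

Let $f$ be the Moreau envelope of $F$. It is convex and has the same minimizers, and $T=\nabla f=I-\operatorname{prox}_F$ is nonexpansive [2]. The values of $T$ are subgradients of $F$, so they have norm at most one. For $V=\operatorname{span}\{e_0,\dots,e_N\}$ we have $F\circ P_V\le F$, whence $T(V)\subseteq V$.

Finally, $F\ge F_{k+1}$ with equality at $b^k$. Therefore $\operatorname{prox}_F(q^k)=b^k$, and $T(q^k)$ is the answer that was given. □

We use Proposition 2 as follows. If the adversary held its current set $Q$ forever, the outputs of a convergent method would tend weakly to a point of $Q+se_0$, with $|s|\le\eta$. Any condition which eventually holds in that hypothetical run is met after finitely many iterations. So the adversary can *wait* for it, and shrink $Q$ afterwards. When its strategy ends, it holds the last set forever, and Proposition 2 supplies a single test problem for the entire run.

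For example, the adversary can hold $Q_0$ up to any prescribed iteration $k$, and then pass to whichever face $x_1=\pm\delta$ is farther from $x^k_1$. This rules out a uniform rate of convergence for $\langle x^k,e_1\rangle$.

**Theorem 1.** *Let $m\ge1$ and $\dim\mathcal H\ge m+1$. For every convergent method there are a test problem, a unit vector $e$ and indices $k_0<\dots<k_m$ such that, for $1\le j\le m$,*
$$|\langle x^{k_j}-x^{k_{j-1}},e\rangle|\ge\frac1{3m}\qquad\text{and}\qquad\|x^{k_j}-x^{k_{j-1}}\|\ge\frac1{3\sqrt m}.$$

*Proof.* Take $N=m$, $\eta=1/4$, $\kappa=\delta/(6m)$ and $k_0=0$. At iteration $k_{j-1}$, the adversary picks a sign $\omega_j$ with $\omega_jx_j^{k_{j-1}}\le0$, and intersects its set with $\{x:x_j=\omega_j\delta\}$. It then waits for an index $k_j>k_{j-1}$ with
$$|x_i^{k_j}-\omega_i\delta|\le\kappa\qquad(1\le i\le j).$$
The vectors $d^j=x^{k_j}-x^{k_{j-1}}$ satisfy $|d^j_j|\ge\delta-\kappa$, which gives the bound in norm. They also satisfy $|d^j_i|\le2\kappa$ for $1\le i<j$.

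Choose signs $\chi_m,\chi_{m-1},\dots,\chi_1$, in this order, so that $|\sum_{i=j}^m\chi_id^j_i|\ge|d^j_j|$ for each $j$. Then $e=m^{-1/2}\sum_{i=1}^m\chi_ie_i$ satisfies
$$|\langle d^j,e\rangle|\ge\frac{\delta-2m\kappa}{\sqrt m}=\frac1{3m}.\qquad\square$$

For the two classes in Definition 3, the adversary can use the same coordinate again and again.

**Theorem 2.** *Let $m\ge1$ and $\dim\mathcal H\ge24m+1$. For every method of Fejér type or of selection type, there is a test problem on which $N_\varepsilon\ge m$ for $\varepsilon=1/(60\sqrt m)$. In particular, this holds for Algorithm A started at the origin.*

*Proof.* Take $N=24m$, so that $\delta\ge1/(10\sqrt m)$. It suffices to force $m$ jumps of size $\delta/6$ in one coordinate.

Let $Q$ be a face of the cube $Q_0$, and call an index in $\{1,\dots,N\}$ *free* if its coordinate is not constant on $Q$. Given $p\in Q$, put $\omega_r=1$ if $p_r\le0$, and $\omega_r=-1$ otherwise. For distinct free indices $i,j,l$, define
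$$Q^{ijl}=\Big\{x\in Q:\sum_{r\in\{i,j,l\}}\omega_r(x_r-p_r)\ge\delta\Big\},\qquad Q_{jl}=\{x\in Q:\ x_j=\omega_j\delta,\ x_l=\omega_l\delta\}.$$
On $Q_{jl}$, the terms $r=j$ and $r=l$ are at least $\delta$, and the term $r=i$ is at least $-\delta$. Hence
$$Q\supseteq Q^{ijl}\supseteq Q_{jl}. \tag{7}$$
The face $Q_{jl}$ does not depend on $i$, and $i$ is still free in it.

*Fejér type.* Put $\eta=\kappa=\delta/1000$. The adversary plays $m$ rounds, each with $i=1$ and a new pair $j,l$. A round starts with a face $Q$. The adversary waits for an index $k$ such that
$$\sum_{r\ge k}\rho_r\le\kappa^2,\qquad\operatorname{dist}(y^k,Q)\le2\kappa,\qquad|x_1^k-y_1^k|\le\kappa.$$
It takes $p=P_Q(y^k)$ and passes to $Q'=Q^{1jl}$. It then waits for $k'>k$ satisfying the same conditions with $Q'$ in place of $Q$, and ends the round by passing to $Q_{jl}$.

Put $p'=P_{Q'}(y^{k'})$ and $z=p+\omega_1\delta e_1$. Then $z\in Q'$. Up to iteration $k'$, the run coincides with the one in which $Q'$ is held forever. So (4) applies up to that iteration to a point $z+se_0$ with $|s|\le\kappa$, and
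$$\|p'-z\|\le\|y^{k'}-z-se_0\|+3\kappa\le\|y^k-z-se_0\|+4\kappa\le\delta+7\kappa.$$

Let $v_r=\omega_r(p'_r-p_r)$. Since $p'\in Q'$, we have $v_j+v_l\ge\delta-v_1$. If $v_1\le\delta$, it follows that
$$(\delta+7\kappa)^2\ge(\delta-v_1)^2+v_j^2+v_l^2\ge\tfrac32(\delta-v_1)^2.$$
In all cases, therefore, $v_1\ge0.18\,\delta-6\kappa$. Each round thus produces a jump
$$|x_1^{k'}-x_1^k|\ge v_1-6\kappa\ge\delta/6.$$

*Selection type.* Let $Q$ be a face with $n\ge3$ free indices, and take $p=\sigma(Q)$. Say that $i$ *moves with* the pair $\{j,l\}$ if
$$|\sigma(Q^{ijl})_i-p_i|\ge\delta/3.$$
The set $Q^{ijl}$ is symmetric in its three indices and contains $\sigma(Q^{ijl})$. So in each free triple, some index moves with the other two. Consequently there is a pair with which at least $\binom n3/\binom n2=(n-2)/3$ indices move.

Starting from $Q_0$, choose such a pair and pass to $Q_{jl}$, and do this $6m$ times in all. At each of these stages $n\ge12m+2$, so at least $4m$ indices move with the chosen pair. As there are only $24m$ indices, some index $i$ moves at $m$ or more stages.

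At those stages, insert $Q^{ijl}$ between $Q$ and $Q_{jl}$. By (7) this gives a finite decreasing list of sets. Choose $\eta$ so small that $\|\sigma(Q+se_0)-\sigma(Q)\|<\delta/24$ for all $Q$ in the list and all $|s|\le\eta$. The adversary goes through the list, holding each set $Q$ until $|x_i^k-\sigma(Q)_i|\le\delta/24$. Every inserted set produces a jump of size at least $\delta/3-\delta/12>\delta/6$ in coordinate $i$. □

## 4 A method with few fluctuations

The last argument works because the face $Q_{jl}$ keeps no record of the coordinate $i$ that has just moved. Our method keeps such a record in a covariance operator.

We first state the rule for choosing points in nested sets. For each $n\ge1$ it uses a *cascade* of $n$ filters, in which the output of each filter is the input of the next. Put
$$\ell_{n,j}=10\cdot2^{n-j},\qquad\Delta_n=7200\,n^4,\qquad\gamma_{n,j}=\frac{3600\,n}{\ell_{n,j}^2}. \tag{8}$$
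Filter $j$ of cascade $n$ has parameters $\ell_{n,j}$ and $\Delta_n$. Its current subspace is denoted by $E_{n,j}$.

**Procedure S.** The closed convex sets $\mathcal H=K_0\supseteq K_1\supseteq\cdots$ are received one at a time.

*Initialization step.* Set $\Gamma_0=0$, with all filters in their initial state.

*Iterative step.* Given $K_k$ and $\Gamma_k$, return
$$x^k=X(K_k,\Gamma_k),$$
and put $\tau_k=\tau(K_k,\Gamma_k)$. If $k\ge1$, declare $k$ the first *checkpoint* of cascade $k$.

For each $1\le n<k$, let $s$ be the latest checkpoint of cascade $n$. If $\tau_k\ge\tau_s+4^{-n}$, declare $k$ a checkpoint of cascade $n$, and feed $x^k-x^s$ to its first filter.

Finally, using the updated subspaces, set
$$\Gamma_{k+1}=\sum_{n=1}^k\sum_{j=1}^n\gamma_{n,j}P_{E_{n,j}}. \tag{9}$$

Each $\Gamma_k$ has finite rank, and $\Gamma_k\preceq\Gamma_{k+1}$.

We now return to a general constraint function $g$ and generate the sets $K_k$. For $y\in\mathcal H$, choose $v\in\partial g(y)$ and define
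$$L(y)=\{x:g(y)+\langle v,x-y\rangle\le0\},\qquad\pi(y)=y+\frac{g(y)_+}{g(y)_+-g(w)}\,(w-y).$$
Then $C\subseteq L(y)$. The map $\pi$ is continuous, fixes the points of $C$, and takes values in $C$ by convexity of $g$. It appears in the proof of Lemma 4 of [4], and is used in [7] to obtain feasible evaluation points.

Fix a sequence $\{\alpha_k\}\subset(0,1]$ which takes each value $2^{-j}$, $j\ge0$, infinitely often.

**Algorithm B**

*Initialization step.* Set $C_0=K_0=\mathcal H$. Procedure S returns $x^0=0$.

*Iterative step.* Given $x^k$, $C_k$ and $K_k$, define
$$p^k=P_{C_k}(x^k-T(x^k)),\qquad q^k=\pi\big(x^k+\alpha_k(p^k-x^k)\big), \tag{10}$$
$$C_{k+1}=C_k\cap L(p^k),\qquad K_{k+1}=K_k\cap L(x^k)\cap\{x:\langle T(q^k),x-q^k\rangle\le0\}. \tag{11}$$
Pass $K_{k+1}$ to Procedure S, which returns $x^{k+1}$.

The trial points in (10) are modeled on the line search of Iusem and Svaiter [9]. An iteration uses two values of $T$, three values of $g$ and two subgradients, and no projection onto $C$. The remaining work consists of projections onto polyhedra, Gaussian integrals and eigenvalue problems, all in finite dimension. We make no claim about its cost.

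## 5 Convergence analysis of Algorithm B

We first show that the noise added by Procedure S stays bounded. The outputs of the last filter of cascade $n$ will be called the inputs at position $n+1$.

**Proposition 3.** *Suppose that $\operatorname{dist}(0,K_k)\le1$ for all $k$. Then $\operatorname{tr}\Gamma_k\le1$ for all $k$. Moreover, for $n\ge1$ and $1\le j\le n+1$, the inputs $a$ at position $j$ of cascade $n$ are finite in number and satisfy*
$$\sum\|a\|\le\ell_{n,j},\qquad\sum\|a\|^2\le6. \tag{12}$$

*Proof.* Assume that $\operatorname{tr}\Gamma_k\le1$, as is the case for $k=0$. We prove (12) for the inputs up to step $k$, and deduce that $\operatorname{tr}\Gamma_{k+1}\le1$.

By Lemma 2(i), $0\le\tau_0\le\dots\le\tau_k\le3$. Let $s<t\le k$ be consecutive checkpoints of cascade $n$, and put
$$d=x^t-x^s,\qquad\mu=\tau_t-\tau_s\ge4^{-n}.$$
The numbers $\mu$ add up to at most $3$, so there are at most $3\cdot4^n$ such pairs. Lemma 2(ii) gives $\|d\|^2\le2\mu$, and hence $\|d\|\le\sqrt2\,2^n\mu$. Summing over the pairs,
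$$\sum\|d\|^2\le6,\qquad\sum\|d\|\le5\cdot2^n=\ell_{n,1}.$$
This is (12) for $j=1$. Filters do not increase norms, so the second inequality of (12) holds for all $j$.

To obtain the first one, split $d=d'+d''$, where
$$d'=X(K_s,\Gamma_{s+1})-x^s,\qquad d''=x^t-X(K_s,\Gamma_{s+1}).$$
Since $\tau_s\le\tau(K_s,\Gamma_{s+1})\le\tau_t$, Lemma 2 applies to both vectors with this $\mu$. It gives $\|\Gamma_{s+1}^{1/2}d''\|\le4\sqrt n\,\mu$ and
$$\|\Gamma_{s+1}^{1/2}d'\|^2\le\|\Gamma_s^{1/2}d'\|^2+\operatorname{tr}(\Gamma_{s+1}-\Gamma_s)\|d'\|^2\le16n\mu^2+2\mu^2.$$
Therefore
$$\|\Gamma_{s+1}^{1/2}d\|\le10\sqrt n\,\mu. \tag{13}$$

The subspace of a filter lies in the span of its past inputs. For every filter but the first, these inputs lie in the subspace of the preceding filter. Thus $E_{n,1}\supseteq\dots\supseteq E_{n,n}$ at all times.

It follows that, when $d$ is fed to the cascade, the output of filter $j$ is $P_{E_{n,j}}d$. Here $E_{n,j}$ is the subspace as it stood at the end of step $s$, because the cascade does not change between checkpoints. By (9), $\Gamma_{s+1}\succeq\gamma_{n,j}P_{E_{n,j}}$. So by (13) and (8), the norms of the outputs of filter $j$ add up to at most
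$$\frac{30\sqrt n}{\sqrt{\gamma_{n,j}}}=\frac{\ell_{n,j}}2=\ell_{n,j+1}.$$
This proves (12) up to step $k$.

Lemma 3 now applies to every filter at the end of step $k$, and yields
$$\operatorname{tr}\Gamma_{k+1}\le\sum_{n\ge1}\sum_{j=1}^n\gamma_{n,j}\frac{\ell_{n,j}^2}{\Delta_n}=\sum_{n\ge1}\frac1{2n^2}<1.$$
The induction is complete. □

**Theorem 3.** *Let $\mathcal H=K_0\supseteq K_1\supseteq\cdots$ be closed convex sets with $\operatorname{dist}(0,K_k)\le1$. The points $x^k\in K_k$ returned by Procedure S converge strongly to a point of $\bigcap_kK_k$. For every system of $m$ jumps and every unit vector $e$,*
$$\sum_{r=1}^m\|x^{j_r}-x^{i_r}\|^2\le6,\qquad\sum_{r=1}^m|\langle x^{j_r}-x^{i_r},e\rangle|\le240\,\lceil\log_2(2m)\rceil^3. \tag{14}$$

*Proof.* By Proposition 3 and Lemma 2, $\{\tau_k\}$ is nondecreasing in $[0,3]$, and
$$\|x^t-x^s\|^2\le2(\tau_t-\tau_s)\qquad(s<t). \tag{15}$$
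This gives strong convergence and the first inequality of (14). The limit belongs to each $K_k$, because the sets are closed and nested.

Take $n=\lceil\log_2(2m)\rceil$. Put $\hat x^k=x^k$ for $k\le n$. For $k>n$, put $\hat x^k=x^s$, where $s\le k$ is the latest checkpoint of cascade $n$. By (15) and the definition of checkpoints,
$$\|x^k-\hat x^k\|\le\sqrt2\,2^{-n}\le\frac{\sqrt2}{2m}\qquad\text{for all }k. \tag{16}$$

We bound the total variation of $\langle\hat x^k,e\rangle$. The first $n$ increments contribute at most $\sqrt{6n}$, by (15). Every later nonzero increment is a vector fed to cascade $n$. It is therefore the sum of the $n$ residuals that it produces and of the output of the last filter.

By Proposition 3 and Lemma 3, the residuals of each filter contribute at most $\sqrt{7(\Delta_n+1)}\le225n^2$ in total. The outputs of the last filter contribute at most $\ell_{n,n+1}=5$. Together with (16), this bounds the second sum in (14) by
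$$\sqrt{6n}+225n^3+5+\sqrt2\le240n^3.\qquad\square$$

We can now prove the upper bound for variational inequalities.

**Theorem 4.** *Let $T$ be continuous and monotone, and let $g$ be convex and continuous with $g(w)<0$. Suppose that VIP$(T,C)$ has a solution of norm at most one. Then the sequence generated by Algorithm B converges strongly to a solution and satisfies (14). In particular, for an absolute constant $c$,*
$$N_\varepsilon\le c\,\varepsilon^{-1}\log^3(2/\varepsilon)\qquad(0<\varepsilon\le1).$$

*Proof.* Let $z$ be a solution. Since $q^k\in C$, monotonicity gives
$$\langle T(q^k),q^k-z\rangle\ge\langle T(z),q^k-z\rangle\ge0.$$
Hence $S(T,C)\subseteq K_k$ for all $k$, and also $C\subseteq C_k$. So the algorithm is well defined and Theorem 3 applies. Let $\bar x\in\bigcap_kK_k$ be the strong limit of $\{x^k\}$.

Because $\bar x\in L(x^k)$, we have $g(x^k)\le\|v^k\|\,\|x^k-\bar x\|$ for some $v^k\in\partial g(x^k)$. The subdifferential of a continuous convex function is locally bounded, so $g(\bar x)\le0$, that is, $\bar x\in C$.

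Let $C_\infty=\bigcap_kC_k$. By Lemma 1(i) and (iv), $\{p^k\}$ converges strongly to $\bar p=P_{C_\infty}(\bar x-T(\bar x))$. Since $\bar p\in L(p^k)$ for all $k$, the preceding argument gives $\bar p\in C$. As $C\subseteq C_\infty$,
$$\bar p=P_C(\bar x-T(\bar x)). \tag{17}$$

Fix $\alpha=2^{-j}$. Along the indices with $\alpha_k=\alpha$, the points $q^k$ converge to $\bar x+\alpha(\bar p-\bar x)$, because this point lies in $C$. Taking limits in $\langle T(q^k),\bar x-q^k\rangle\le0$ gives
$$\langle T(\bar x+\alpha(\bar p-\bar x)),\bar x-\bar p\rangle\le0.$$
Letting $j\to\infty$, we get $\langle T(\bar x),\bar x-\bar p\rangle\le0$. On the other hand, (17) and Lemma 1(i) give $\|\bar x-\bar p\|^2\le\langle T(\bar x),\bar x-\bar p\rangle$. So $\bar x=\bar p$, and (17) then says that $\bar x\in S(T,C)$.

Finally, $m$ weak $\varepsilon$-fluctuations force $m\varepsilon\le240\lceil\log_2(2m)\rceil^3$ by (14). This implies first that $m=O(\varepsilon^{-2})$. Substituting this into the logarithm gives the stated bound. □

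Theorem 4 covers all test problems. In infinite dimension, Theorem 1 therefore shows that Algorithm B is optimal up to the factor $\log^3(2/\varepsilon)$ for weak fluctuations, and up to a constant factor for fluctuations in norm.

**Remark 1.** A bound on the norm of a solution need not be known. Apply Procedure S to the sets $2^{-i}K_k$ and multiply its outputs by $2^i$, where $i\ge0$ is the least integer with $\operatorname{dist}(0,K_k)\le2^i$. Restart the procedure whenever $i$ increases.

If a solution exists, there are finitely many restarts, and the convergence proof is unchanged. The outputs of phase $i$ have norm at most $\sqrt6\,2^i$ by (15). Splitting the jumps at the restarts and summing a geometric series gives the second inequality of (14), with $1000\max\{1,\operatorname{dist}(0,S(T,C))\}$ in place of $240$.

**Remark 2.** Let $E$ be a subspace of dimension $d$, and let $\xi$ be standard Gaussian in $E$. Since $\|P_Ev\|=\sqrt{\pi/2}\;\mathbb E|\langle v,\xi\rangle|$ and $\mathbb E\|\xi\|\le\sqrt d$, Theorem 3 gives
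$$\sum_{k=1}^m\|P_E(x^k-x^{k-1})\|=O\big(\sqrt d\,\log^3(2m)\big).$$
Up to logarithmic factors, this is the bound of [6] for the nested case of the chasing problem of Friedman and Linial [8]. Here a single sequence achieves it in all finite dimensional subspaces at once.

**Remark 3.** We do not know whether some logarithmic factor in Theorem 4 is necessary. Nor do we know whether the exponent $1$ can be attained by iterations given by closed formulae, as in [4]. By Theorem 2, such a method could be neither of Fejér type nor of selection type.
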